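# A Sharp Sufficient Richness Condition for Separating Time-Varying Parameters from Unknown Additive Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear plant of order $n$ in observer form. Its time-varying parameters are produced by known linear generators with unknown initial conditions, and it is perturbed by an unknown exosystem. How many sinusoids must the input contain to tell a parameter variation from a disturbance? We prove that $n+2q$ suffice if the disturbance has at most $q$ frequencies, the plant is controllable on every subinterval, and the sums and differences of the input frequencies avoid a *finite* set that depends only on known data. The noise-free output on an arbitrarily short interval then determines the parameters, the state and the disturbance on that interval. The count does not depend on the number of unknown parameters, which need not vary slowly or smoothly. It is sharp, and no count suffices in general if the frequencies are unrestricted. We also give conditions on the input under which the regressor of the adaptive observer of Pyrkin, Bobtsov, Ortega and Isidori is interval exciting, and we treat algebraic nonlinear exosystems.

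## 1 Introduction

Pyrkin, Bobtsov, Ortega and Isidori [1] designed an adaptive observer for linear time-varying (LTV) plants with two sources of uncertainty: time-varying parameters, and a disturbance generated by an exosystem with unknown coefficients. Their convergence result assumes that an overparameterized regressor is *interval exciting* (IE). This regressor depends on the output of the unknown plant, so the assumption does not say which input to apply. Glushchenko and Lastochkin [2] observed that, for constant parameters, it may be impossible to satisfy, and they postulated the existence of a reduced regressor that is exciting.

Behind this lies a more basic question. A variation of the input vector multiplied by the input is itself an additive signal, and the exosystem may be able to imitate it. *Which inputs rule out such a confusion?* We answer this question for sums of sinusoids, under the following conditions.

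- **C1** The parameter generators have arbitrary dimension and locally integrable matrices. No bounds on the parameters are known.
- **C2** The frequencies of the disturbance are unknown and may coincide with those of the input.
- **C3** There is one noise-free experiment, of arbitrary duration, from an unknown initial state. The plant may be unstable.

For undisturbed time-invariant plants the answer is classical: $n$ sinusoids, that is, $2n$ spectral lines [3]. The closest results beyond that case are as follows.

- Richness conditions were extended to certain time-varying systems in [4]. The fundamental lemma for parameter-varying systems [5] involves an excitation condition on the recorded trajectory. Neither concerns an unknown exosystem.
- For analytic systems, generic inputs are as informative as any other [6, 7]. Also, $2r+1$ generic experiments suffice for $r$ parameters [8]. These results do not give a number of sinusoids that is independent of the number of parameters.
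- Separating test tones by more than the bandwidth of the variation is an old idea in measurement [9, 10]. Here the parameters also act in feedback, so a tone generally has infinitely many sidebands, and no spacing keeps their ranges apart.
- Perturbed regressions can be solved exactly under averaging conditions which, for sinusoids, exclude frequencies common to the regressor and the perturbation [11].

Our main result is the sharp count $n+2q$ (Proposition 2). We also determine, under a nonresonance condition on the disturbance, exactly which directions of the regressor of [1] are excited (Proposition 3). Finally, we treat algebraic nonlinear exosystems (Proposition 4) and exhibit generators for which $n$ sinusoids suffice against linear exosystems of *any* dimension (Proposition 5).

We use the standard algebra of differential operators [12, 13], the controllability vectors of [14], and differential elimination in the spirit of [15]. Two further ingredients are needed. The first assigns a finite "spectrum" to any finite-dimensional space of signals. The second is a differential field in which merely continuous signals can be differentiated.

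Section 2 states the problem, and Section 3 reduces it to counting the roots of a polynomial. Sections 4–6 contain the results. Section 7 summarizes the design, Section 8 revisits the example of [1], and Section 9 concludes. The algebraic tools are proved in the appendices.

**Notation.** $\mathbf e_k$ is the $k$-th Euclidean basis vector. An *exponential polynomial* is a finite linear combination of functions $t^ke^{\mu t}$, $\mu\in\mathbb C$. The numbers $\mu$ that occur are its *exponents*. If it is real, its *frequencies* are the distinct positive values of $\operatorname{Im}\mu$.

## 2 Problem Formulation

The plant of [1] is
$$
\dot x=[A+\theta(t)\mathbf e_1^\top]x+B(t)u+\mathbf e_n\delta,\qquad y=\mathbf e_1^\top x, \tag{1}
$$
where $x(t)\in\mathbb R^n$, the signals $u,y,\delta$ are scalar, and $A$ is the upper shift matrix. The parameters are
$$
\theta(t)=h_\theta\Phi_\theta(t)x_{\theta0},\qquad B(t)=h_B\Phi_B(t)x_{B0}. \tag{2}
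$$
Here $h_\theta,h_B$ are known, $\Phi_\theta,\Phi_B$ are the principal matrix solutions for known locally integrable matrices $A_\theta(t),A_B(t)$, and $x_{\theta0}\in\mathbb R^{n_\theta}$, $x_{B0}\in\mathbb R^{n_B}$ are unknown. Functions of the form (2) are called *admissible*. We denote the columns of $h_\theta\Phi_\theta$ by $a_j(t)$ and those of $h_B\Phi_B$ by $b_j(t)$. They are continuous.

The output is measured on $\mathcal I=(0,T)$, for a fixed $T>0$. The *known data* are $n$, $T$ and the generators.

Let $\mathcal D_q$ be the set of real exponential polynomials with at most $q$ frequencies. It contains the outputs of all linear time-invariant exosystems of dimension at most $2q+1$. The input is
$$
u(t)=\sum_{k=1}^N c_k\sin(\omega_kt+\psi_k),\qquad c_k\ne0,\quad 0<\omega_1<\dots<\omega_N. \tag{3}
$$
We say that $u$ *avoids* a set $\mathcal R\subset\mathbb R$ if no difference of two distinct numbers among $\pm\omega_1,\dots,\pm\omega_N$ lies in $\mathcal R$.

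**Definition.** The input $u$ *identifies* the plant $(\theta,B)$ against a class $\mathcal D$ of disturbances if the following holds. Whenever $(\theta,B,x,\delta)$ and $(\bar\theta,\bar B,\bar x,\bar\delta)$ satisfy (1) with input $u$, admissible parameters, disturbances in $\mathcal D$ and the same output on $\mathcal I$, the two quadruples coincide on $\mathcal I$.

The next assumption concerns only the true plant.

**Assumption A1** [Controllability] The plant is controllable on every subinterval of $\mathcal I$. That is, if $\Psi$ is a fundamental matrix of $A+\theta\mathbf e_1^\top$, the entries of $\Psi^{-1}B$ are linearly independent on every open subinterval.

For analytic generators, A1 is ordinary controllability on $\mathcal I$.

**Remark 1.** If the $a_j$ are linearly independent on $\mathcal I$, and so are the $b_j$, an identifying input determines $x_{\theta0}$ and $x_{B0}$. For a linear exosystem it then determines the whole future trajectory.

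## 3 Reducing the Excitation Problem to Counting Roots

Appendix B constructs a field $F$ with a derivation $g\mapsto g'$ and constants $C=\{g:g'=0\}\supset\mathbb C$, together with a $\mathbb C$-algebra homomorphism from the continuous functions on $\mathcal I$ to $F$. It has two properties.

- **F1** For a $C^1$ function $g$, the image of $\dot g$ is the derivative of the image of $g$.
- **F2** If the images of finitely many functions are linearly dependent over $C$, the functions are linearly dependent over $\mathbb C$ on some open subinterval.

The homomorphism need not be injective. However, we can fix finitely many such fields so that no nonzero linear combination of $1$ and the entries of the $a_j,b_j$ vanishes in all of them (Remark 4). We argue in each field separately, denote functions and their images by the same symbols, and take the union of the resulting exceptional sets. When the generators and the disturbances are analytic, we simply use the field of meromorphic functions on $\mathcal I$, with $C=\mathbb C$.

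Let $F[D]$ be the ring of differential operators, with $Dg=gD+g'$. Orders add under multiplication, so there are no zero divisors. Each operator can be written uniquely with its coefficients on the left, and uniquely with them on the right. The action of $Y=\sum y_kD^k$ on $g\in F$ is written $Y\cdot g$. We put $Y[s]:=\sum y_ks^k$, so that
$$
Y\cdot e^{\lambda t}=Y[\lambda]e^{\lambda t}.
$$
For $v\in F^n$, define the operator $\langle v\rangle:=\sum_{i=1}^nD^{n-i}v_i$. Applying $D^{n-i}$ to the $i$-th equation of (1) and adding gives
$$
\mathcal L\cdot y=\mathcal M\cdot u+\delta,\qquad \mathcal L:=D^n-\langle\theta\rangle,\quad \mathcal M:=\langle B\rangle. \tag{4}
$$

Let $V$ be the $C$-span of $1$ and the entries of the $a_j,b_j$. Let $V_r$ be the span of the products of $r$ factors, each a derivative of order at most $r$ of an element of $V$. These spaces are finite-dimensional and *do not depend on the unknown parameters*. Finally, put
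$$
\mathcal O_\ell:=\Big\{\sum_{k=0}^\ell D^kv_k:\ v_k\in V\Big\}.
$$

The following result says that, for a rich input, every relation satisfied by the data is a consequence of (4).

**Proposition 1.** For each $\ell\ge0$ there is a finite set $\mathcal R_\ell\subset\mathbb R$, depending only on $\ell$ and the known data, with the following property. Let A1 hold, let $u$ avoid $\mathcal R_\ell$, and suppose that
$$
\mathcal P\cdot y=\mathcal Q\cdot u+\delta_1,\qquad \mathcal P,\mathcal Q\in\mathcal O_\ell. \tag{5}
$$
Suppose also that $\delta,\delta_1$ are real exponential polynomials with at most $\bar q$ frequencies between them, and that $2N>n+\ell+2\bar q$. Then there is $X\in F[D]$ such that
$$
\mathcal P=X\mathcal L,\qquad \mathcal Q=X\mathcal M,\qquad \delta_1=X\cdot\delta. \tag{6}
$$
If $A_\theta,A_B$ are constant, $\mathcal R_\ell$ may be taken as the set of sums of at most $4(n+\ell+2)$ imaginary parts of their eigenvalues, with repetitions allowed.

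*Proof.* **Step 1: elimination of $y$.** Put $r=n+\ell+2$. Lemma 2 gives $U$ and $W\neq0$ with $U\mathcal L=W\mathcal P$, such that $Z:=U\mathcal M-W\mathcal Q$ has order at most $n+\ell$ and the left coefficients of $U,W,Z$ lie in $V_r$. Write $u=\sum_{\lambda\in\Lambda}u_\lambda e^{\lambda t}$, where $\Lambda=\{\pm i\omega_k\}$ and $u_\lambda\neq0$. Applying $U$ to (4) and $W$ to (5) yields
$$
\sum_{\lambda\in\Lambda}u_\lambda Z[\lambda]e^{\lambda t}=W\cdot\delta_1-U\cdot\delta. \tag{7}
$$

**Step 2: counting.** Apply Lemma 1 to $V_r$, obtaining a finite set $\Sigma\subset\mathbb C$. Define
$$
\mathcal S:=\{\pm\operatorname{Im}\sigma:\sigma\in\Sigma\},\qquad \mathcal R_\ell:=\mathcal S+\mathcal S+\mathcal S+\mathcal S\supset\mathcal S+\mathcal S.
$$
The term of (7) indexed by $\lambda$ has spectrum in $\lambda+\Sigma$. These sets are pairwise disjoint because $u$ avoids $\mathcal R_\ell$. The right-hand side has spectrum in the union of the sets $\mu+\Sigma$, where $\mu$ runs over the exponents of $\delta$ and $\delta_1$. Hence, whenever $Z[\lambda]\ne0$, there is such an exponent with
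$$
\operatorname{Im}\lambda-\operatorname{Im}\mu\in\mathcal S+\mathcal S.
$$
Here $\operatorname{Im}\mu\neq0$, since otherwise $2\operatorname{Im}\lambda\in\mathcal R_\ell$. Two distinct elements $\lambda,\lambda^*$ of $\Lambda$ cannot share a value of $\operatorname{Im}\mu$, since otherwise $\operatorname{Im}(\lambda-\lambda^*)\in\mathcal R_\ell$.

There are at most $2\bar q$ nonzero values of $\operatorname{Im}\mu$. Thus the polynomial $Z[s]$ has at least $2N-2\bar q>n+\ell$ roots, and $Z=0$.

**Step 3: cancellation.** By Lemma 3, $\mathcal LY_1+\mathcal MY_2=1$ for some operators $Y_1,Y_2$. Since $U\mathcal L=W\mathcal P$ and $U\mathcal M=W\mathcal Q$, we get $U=WX$ with $X:=\mathcal PY_1+\mathcal QY_2$. Cancelling $W$ gives the first two identities of (6). The third follows from (4) and (5).

For constant generators, $V_r$ consists of exponential polynomials whose exponents are sums of at most $r$ eigenvalues. The last claim follows from the last sentence of Lemma 1. ∎

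## 4 Identification with $n+2q$ Sinusoids

We can now state the main result.

**Proposition 2.** Let $q\ge0$.

**(i)** Every input (3) that avoids $\mathcal R_{n-1}$ and has $N\ge n+2q$ identifies every plant satisfying A1 against $\mathcal D_q$.

**(ii)** Suppose all constant vectors $\theta,B$ are admissible. Then no input (3) with $N<n+2q$ identifies any stable, controllable, time-invariant plant against $\mathcal D_q$.

**(iii)** Suppose $q\geq1$ and $\mathbf e_n\sin\beta t$ is an admissible input vector for some $\beta>0$. Then, for every $N$, the input $\sum_{k=1}^N\cos((2k-1)\beta t)$ identifies no plant against $\mathcal D_q$.

*Proof.* (i) Subtracting the equations (4) of the two quadruples gives (5) with
$$
\mathcal P=\langle\bar\theta-\theta\rangle,\qquad \mathcal Q=\langle B-\bar B\rangle,\qquad \delta_1=\delta-\bar\delta. \tag{8}
$$
Proposition 1 applies with $\ell=n-1$ and $\bar q=2q$. Since $\mathcal P=X\mathcal L$ has order less than $n$, we have $X=0$ and $\mathcal P=\mathcal Q=0$. This holds in all the chosen fields, so $\bar\theta=\theta$ and $\bar B=B$ on $\mathcal I$.

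The error $\tilde x=x-\bar x$ now satisfies $\dot{\tilde x}=A\tilde x+\mathbf e_n\delta_1$ and $\tilde x_1=0$. Reading the rows in order gives $\tilde x=0$ and $\delta_1=0$.

(ii) Split $u=u_0+u_1+u_2$ into groups of at most $n-1$, $q$ and $q$ sinusoids. Now $\mathcal L,\mathcal M$ are coprime polynomials. By invertibility of the Sylvester map, there are real polynomials $\mathcal L_1,\mathcal M_1$ of degree less than $n$ with
$$
\mathcal M_1\mathcal L-\mathcal L_1\mathcal M=\prod(s^2+\omega_k^2),
$$
where the product runs over the frequencies of $u_0$. Put $\bar{\mathcal L}=\mathcal L+\epsilon\mathcal L_1$ and $\bar{\mathcal M}=\mathcal M+\epsilon\mathcal M_1$, with $\epsilon\ne0$ so small that $\bar{\mathcal L}$ is Hurwitz. The transfer functions $G=\mathcal M/\mathcal L$ and $\bar G=\bar{\mathcal M}/\bar{\mathcal L}$ are different but agree at the frequencies of $u_0$. Using steady-state responses, define
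$$
y:=G(u_0+u_1)+\bar Gu_2=Gu_1+\bar G(u_0+u_2).
$$
Then $\delta:=\mathcal L\cdot y-\mathcal M\cdot u$ contains only frequencies of $u_2$, and $\bar\delta:=\bar{\mathcal L}\cdot y-\bar{\mathcal M}\cdot u$ contains only frequencies of $u_1$. Each is a sum of at most $q$ sinusoids. Both plants produce the output $y$, with states defined recursively from $x_1=y$ by the first $n-1$ rows of (1).

(iii) For this input, $2\sin(\beta t)\,u(t)=\sin(2N\beta t)$. Hence the right-hand side of (1) is the same for $(B,\delta)=(B,0)$ and for
$$
(\bar B,\bar\delta)=(B+2\mathbf e_n\sin\beta t,\ -\sin2N\beta t).\qquad ∎
$$

**Remark 2.** Since $\mathcal R_{n-1}$ is finite, the choice $\omega_k=k\omega$ works for all but finitely many $\omega>0$. Suppose the generators are constant and the imaginary parts of their eigenvalues are bounded by $\beta$. Then it suffices that the numbers $\pm\omega_k$ be more than $(8n+4)\beta$ apart, while by (iii) a spacing of $2\beta$ can fail for every $N$. If the eigenvalues are real, as for polynomial drift of any degree, *any* $n+2q$ distinct frequencies work.

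## 5 Interval Excitation of the Observer Regressor

Let $\delta$ be the output of a linear exosystem of dimension $m\geq1$. The observer of [1] uses the filters
$$
\begin{aligned}
\dot z&=A_Kz+Ky,& \dot\Omega&=A_K\Omega+h_\theta\Phi_\theta y,& \dot P&=A_KP+h_B\Phi_Bu,\\
\dot L&=A_fL+\mathbf e_m(y-z_1),& \dot Q&=A_fQ+\mathbf e_m\varphi^\top,& \varphi^\top&=\mathbf e_1^\top[\Omega\ \ P].
\end{aligned}
$$
Here $A_K=A-K\mathbf e_1^\top$, and $A_f$ is the $m\times m$ companion matrix with last row $f^\top$. Up to signs and ordering, the regressor is
$$
\boldsymbol\Omega=\operatorname{col}(Q^\top f+\varphi,\ L,\ \operatorname{vec}Q).
$$
It is IE on $\mathcal I$ if its Gram matrix is positive definite, that is, if $c^\top\boldsymbol\Omega\equiv0$ on $\mathcal I$ only for $c=0$.

The entries of $\boldsymbol\Omega$ are the derivatives of $L_1$ of orders $0,\dots,m-1$ and those of the $Q_{1j}$ of orders $0,\dots,m$. We may therefore identify $c$ with a list of polynomials through
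$$
c^\top\boldsymbol\Omega=p_0(D)\cdot L_1+\sum_{j=1}^{n_\theta}p_j(D)\cdot Q_{1j}+\sum_{j=1}^{n_B}\pi_j(D)\cdot Q_{1,n_\theta+j},
$$
where $\deg p_0<m$ and the other degrees are at most $m$. Put $\hat a_j(s,t)=\sum_is^{n-i}\mathbf e_i^\top a_j(t)$, and define $\hat b_j$ in the same way. Let $\mathcal N$ be the subspace of those $c$ for which
$$
p_0(s)s^n+\sum_{j\geq1}p_j(s)\hat a_j(s,t)=0,\qquad \sum_j\pi_j(s)\hat b_j(s,t)=0 \tag{9}
$$
for all $s$ and all $t\in\mathcal I$. This subspace depends only on $m$ and the known data.

**Proposition 3.**

**(i)** If the filters start at zero, then $c^\top\boldsymbol\Omega\equiv0$ on $\mathcal I$ for every $c\in\mathcal N$ and every continuous input.

In (ii) and (iii), let A1 hold, let $u$ avoid $\mathcal R_{n+m-1}$, let $N\ge n+m$, and let the initial conditions be arbitrary.

**(ii)** There is a finite set $\mathcal R_\delta\subset\mathbb C$, depending only on $m$ and the known data, with the following property. If $\delta$ has $m$ distinct exponents, no two of which differ by an element of $\mathcal R_\delta$, then $c^\top\boldsymbol\Omega\equiv0$ on $\mathcal I$ only for $c\in\mathcal N$. If $A_\theta$ is constant with real eigenvalues, one can take $\mathcal R_\delta\subset\mathbb R$.

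**(iii)** Let the generators be analytic, with no condition on the exponents of $\delta$. If some continuous input makes $\boldsymbol\Omega$ IE on $\mathcal I$, then so does $u$, for the same disturbance and initial conditions.

*Proof.* Let $\chi$ be the product of the characteristic polynomials of $A_K$ and $A_f$. Let $v_k(t)$ and $w_k(t)$ be the coefficients of $s^k$ in the two left-hand sides of (9).

(i) For zero initial conditions, composing the transfer functions of the filters gives
$$
c^\top\boldsymbol\Omega=\sum_{k=0}^{n+m-1}\frac{s^k}{\chi(s)}\,[v_ky+w_ku].
$$
This vanishes when $c\in\mathcal N$.

(ii) For arbitrary initial conditions, the computation that led to (4), applied to the filters, gives
$$
\chi(D)\cdot(c^\top\boldsymbol\Omega)=\mathcal P\cdot y-\mathcal Q\cdot u,\qquad \mathcal P=\sum D^kv_k,\quad\mathcal Q=-\sum D^kw_k. \tag{10}
$$
Suppose $c^\top\boldsymbol\Omega\equiv0$. Proposition 1 applies with $\ell=n+m-1$, $\delta_1=0$ and $\bar q=\lfloor m/2\rfloor$. It yields (6), with $X$ of order less than $m$ and $X\cdot\delta=0$.

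The operator $X$ is the quotient of $\mathcal P$ by the monic operator $\mathcal L$. Its coefficients are therefore fixed polynomials in the coefficients of $\mathcal P,\mathcal L$ and their derivatives, so they lie in a finite-dimensional space built from $1$ and the $a_j$ alone. Let $\Sigma_\theta$ be the set given by Lemma 1 for this space, and put $\mathcal R_\delta=\Sigma_\theta-\Sigma_\theta$. This set is real when $A_\theta$ is constant with real eigenvalues.

Write $\delta=\sum_{k=1}^md_ke^{\mu_kt}$, with $d_k\neq0$. The terms of $\sum d_kX[\mu_k]e^{\mu_kt}=0$ have disjoint spectra, so $X[s]$ has $m$ roots and $X=0$. Thus $\mathcal P=\mathcal Q=0$ in all the chosen fields, which is (9).

(iii) Suppose $c^\top\boldsymbol\Omega\equiv0$ for the input $u$. As above, (6) holds, and $X$ has analytic coefficients. Add to $u$ a smooth function $\tilde u$ with compact support in $\mathcal I$, and let $\tilde y,\tilde{\boldsymbol\Omega}$ be the resulting increments. By (10),
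$$
\chi(D)\cdot(c^\top\tilde{\boldsymbol\Omega})=X\cdot(\mathcal L\cdot\tilde y-\mathcal M\cdot\tilde u)=0.
$$
Since $c^\top\tilde{\boldsymbol\Omega}$ vanishes near $t=0$, it vanishes on $\mathcal I$. Such increments are dense in $L^1(\mathcal I)$, and the regressor depends continuously on the input in that norm. Hence $c^\top\boldsymbol\Omega\equiv0$ for every input. ∎

**Remark 3.** Under the hypotheses of (ii), with filters started at zero, the regressor is IE *if and only if* $\mathcal N=\{0\}$. In general, deleting $\dim\mathcal N$ entries, chosen in advance, leaves an IE regressor. This provides an exciting reduced regressor of the kind postulated in [2].

Footnote 2 of [2] leaves unproved that the regressor always has two equal entries when the parameters are constant. This follows from (i). If $a_1=\mathbf e_1$, the choice $p_0=-1$, $p_1=s$, with the other polynomials zero, satisfies (9). Hence $L_1=\dot Q_{11}$.

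## 6 Larger Classes of Exosystems

Nonlinear exosystems are proposed in [1] as a subject for further work. Let $\mathcal D_m^{\rm alg}$ be the set of $C^m$ functions on $\mathcal I$ that satisfy some nontrivial polynomial equation in $\delta,\dot\delta,\dots,\delta^{(m)}$ with constant coefficients. Neither the equation nor its degree is known.

This class contains the polynomial outputs of all polynomial exosystems of dimension $m$, because $m+1$ polynomials in $m$ variables are algebraically dependent. Van der Pol and Lorenz signals are examples.

**Proposition 4.** There is a countable set $\mathcal R_\infty\subset\mathbb R$, depending only on the known data, with the following property. Suppose that $N\ge n+2m$ and that no nontrivial integer combination of the $\omega_k$ lies in $\mathcal R_\infty$. Then $u$ identifies every plant satisfying A1 against $\mathcal D_m^{\rm alg}$. In the setting of Proposition 2(ii), no input with $N<n+2m$ does so.

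*Proof.* We use the fields of Appendix B. Let $\Sigma_r$ be the set given by Lemma 1 for $V_r$, and put $\mathcal R_\infty=\bigcup_r\operatorname{Im}(\Sigma_r-\Sigma_r)$. Let $\mathbb K$ be the quotient field of $\bigcup_rV_r$. It is closed under differentiation and contains $C$.

The elements $e^{i\omega_kt}$ are algebraically independent over $\mathbb K$. Indeed, after clearing denominators, a polynomial relation has coefficients in some $V_r$. Its terms have disjoint spectra, so each of them vanishes.

Let $\mathbb K^*$ be the differential field generated over $\mathbb K$ by $\delta$ and $\bar\delta$. Take the least $k\le m$ such that $\delta^{(k)}$ is algebraic over $\mathbb C(\delta,\dots,\delta^{(k-1)})$. Differentiating its minimal equation shows that $\mathbb C(\delta,\dots,\delta^{(k)})$ is closed under differentiation. The same argument applies to $\bar\delta$, so $\mathbb K^*$ has transcendence degree at most $2m$ over $\mathbb K$.

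Step 1 of Proposition 1, applied to (8), gives (7). Its right-hand side $g$ lies in $\mathbb K^*$. Let $\Lambda_0=\{\lambda\in\Lambda:Z[\lambda]\ne0\}$. Differentiating (7) gives
$$
g^{(k)}=\sum_{\lambda\in\Lambda_0}r_{k\lambda}e^{\lambda t},\qquad r_{k\lambda}\in\mathbb K,\quad 0\le k<|\Lambda_0|.
$$
The matrix $(r_{k\lambda}e^{\lambda t})$ is the Wronskian matrix of the nonzero terms on the left of (7). These terms are linearly independent over $C$, so $(r_{k\lambda})$ is invertible. Thus $e^{\lambda t}\in\mathbb K^*$ for every $\lambda\in\Lambda_0$, and $\Lambda_0$ involves at most $2m$ of the frequencies.

The remaining frequencies give at least $2n$ roots of $Z[s]$, whose degree is at most $2n-1$. Hence $Z=0$. Step 3 and the proof of Proposition 2(i) finish the argument.

For sharpness, the derivatives of a sum of $m$ sinusoids lie in a field generated by $m$ exponentials. The disturbances constructed in Proposition 2(ii), with $q=m$, therefore belong to $\mathcal D_m^{\rm alg}$. ∎

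Time variation can also make the dimension of the exosystem irrelevant.

**Assumption A2** [Non-exponential input vector] The matrix $A_\theta$ is constant and $A_B$ is analytic. No admissible $B\neq0$ satisfies
$$
B_n=g_0+g_1B_1+\dots+g_{n-1}B_{n-1}
$$
with the $g_i$ in the field $E$ of quotients of exponential polynomials.

**Proposition 5.** Under A2, every input (3) that avoids $\mathcal R_{n-1}$ and has $N\ge n$ identifies every plant with $B\ne0$ against $\bigcup_q\mathcal D_q$.

*Proof.* We work with meromorphic functions and apply Step 1 to (8). The operators $\mathcal L,\mathcal P$ lie in $E[D]$, and so do $U,W$, by their construction in Lemma 2. The right-hand side of (7) therefore lies in $E$.

In the basis of Lemma 1, compare the coordinates of (7) along $\phi_2,\dots,\phi_d$. Since the sets $\lambda+\Sigma$ are disjoint, these coordinates vanish for each $Z[\lambda]$. Thus $Z[\lambda]\in E$ at $2N\geq2n$ points, and interpolation gives $Z\in E[D]$.

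Every operator $Y$ can be written uniquely as $WY_1+\rho(Y)$, where $\rho(Y)$ has lower order than $W$. The quotient and remainder lie in $E[D]$ when $Y$ does, and $\rho(Yg)=\rho(Y)g$ for $g\in F$. Consequently,
$$
\sum_{i=1}^n\rho(UD^{n-i})B_i=\rho(U\mathcal M)=\rho(Z)\in E[D].
$$
If $\rho(U)\ne0$, comparing right coefficients gives a relation forbidden by A2. Hence $U=WX$ and $\mathcal P=X\mathcal L$ for some $X$. Comparing orders gives $X=0$, so $\mathcal P=U=0$ and $\bar\theta=\theta$.

Now $W\mathcal Q=-Z\in E[D]$, so $\mathcal Q\in E[D]$. The admissible vector $B-\bar B$ thus has entries in $E$, and it vanishes by A2. We conclude as in Proposition 2(i). ∎

Some hypothesis on $B$ is needed. If an admissible $B^0\neq0$ has exponential polynomial entries, then for any input (3) the pair $(B+B^0,\ \delta-\langle B^0\rangle\cdot u)$ can produce the same output as $(B,\delta)$.

## 7 Summary of the Input Design

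The nonzero amplitudes and the phases are arbitrary in all cases.

| Objective | Hypotheses | Sinusoids | Exceptional set |
|---|---|---|---|
| Identification, $q$ disturbance frequencies | A1 | $n+2q$ (sharp) | $\mathcal R_{n-1}$, finite |
| IE, linear exosystem of dimension $m$ | A1, $\mathcal N=\{0\}$, $\delta$ as in Proposition 3(ii) | $n+m$ | $\mathcal R_{n+m-1}$, finite |
| Identification against $\mathcal D_m^{\rm alg}$ | A1 | $n+2m$ (sharp) | $\mathcal R_\infty$, countable |
| Identification, any linear exosystem | A2, $B\neq0$ | $n$ | $\mathcal R_{n-1}$, finite |

## 8 Example

The example of [1] has $n=m=2$, $A_\theta=\operatorname{diag}(-0.001,-0.002)$ and $h_\theta=I_2$. Its input vector is $B=\operatorname{col}(b,\dot b)$, where
$$
\ddot b=\gamma(t)b,\qquad \gamma(t)=-1+0.1\sin t. \tag{11}
$$
The true values are $\theta(0)=\operatorname{col}(-2,-1)$, $B(0)=\operatorname{col}(0.7,0.2)$ and $\delta=-10\cos t+\sin t$. We use the known fact that a Mathieu equation with a real nonconstant coefficient has no nonzero Liouvillian solution [17].

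**Assumption A2.** Suppose that $b\ne0$ and $\dot b=g_0+g_1b$, with $g_0,g_1\in E$. Differentiating gives
$$
(\gamma-\dot g_1-g_1^2)b=\dot g_0+g_0g_1.
$$
Either the bracket vanishes or $b\in E$. Accordingly, $g=g_1$ or $g=\dot b/b$ is a solution in $E$ of $\dot g+g^2=\gamma$. Then $\exp\int g$ is a Liouvillian solution of (11), a contradiction. So A2 holds.

**The exceptional sets.** Since (11) has no Liouvillian solution, its Galois group over $E$ is $SL_2$, and the entries of $\Phi_B$ have transcendence degree three over $E$ [16, Chapters 1 and 4]. Their algebraic relations over $E$ are therefore generated by $\det\Phi_B=1$. In Lemma 1 we may thus take a $\mathbb C$-basis of the polynomials of degree at most $r$ in these entries. The coordinates of elements of $V_r$ are then polynomials in $e^{-0.001t}$ and $e^{\pm it}$. Hence $\mathcal R_\ell\subset\mathbb Z$.

**Assumption A1 and the space $\mathcal N$.** At $t=0$,
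$$
\det[B,\ (A+\theta\mathbf e_1^\top)B-\dot B]=0.28,
$$
so A1 holds by analyticity. The first equation of (9) reads $p_0s^2+p_1se^{-0.001t}+p_2e^{-0.002t}=0$, which forces $p_0=p_1=p_2=0$. For fixed $s$, the second says that the solution of (11) with initial data $(\pi_1(s),\pi_2(s))$ satisfies $\dot b=-sb$. This forces $b=0$, so $\mathcal N=\{0\}$.

**Conclusions.** For every $T>0$:

- The input $\sin(\sqrt2t)+\sin(2\sqrt2t)$ identifies this plant against linear exosystems of any dimension.
- The input $\sum_{k=1}^4\sin(k\sqrt2t)$ makes the full 14-dimensional regressor IE, and hence also the 9-dimensional subvector used in [1].

If the two decay rates in $A_\theta$ were equal, $p_1=1$, $p_2=-s$ would solve (9). With filters started at zero, no input could then make the full regressor IE.

## 9 Concluding Remarks

For plants that are controllable on every subinterval, time-varying parameters with known generators cost no additional sinusoids, however many parameters there are. Their effect is to exclude finitely many sums and differences of frequencies. Each unknown disturbance frequency costs two sinusoids in the worst case, and none under A2.

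The results concern exact uniqueness and positivity of a Gram matrix. They give no lower bound on the excitation level, and they do not address noise or the decaying terms disregarded in [1]. The exceptional sets are explicit for constant generators and in the example, whereas for general continuous parameters we prove only their existence. The smallest sufficient spacing in Remark 2 remains open, as does the design of recursive observers for Propositions 4 and 5.

## Appendix A: Auxiliary Lemmata

We use the Wronskian criterion: finitely many elements of a differential field are linearly independent over its constants if and only if their Wronskian is nonzero [16, Lemma 1.12].

By F2, the elements $t^ke^{\mu t}$ are linearly independent over $C$. Let $\mathcal E\subset F$ be their $C$-span, which is a ring, and let $E$ be its quotient field.

**Lemma 1.** Let $\mathcal V\subset F$ be a finite-dimensional $C$-space containing $1$. There are $\phi_1,\dots,\phi_d\in F$, linearly independent over $E$ and with $\phi_1\in E$, and a finite set $\Sigma\subset\mathbb C$, such that every $v\in\mathcal V$ has the form $\sum v_l\phi_l$, where the $v_l\in\mathcal E$ have exponents in $\Sigma$. If $\mathcal V\subset\mathcal E$, one can take $d=1$, $\phi_1=1$ and $\Sigma$ the set of exponents occurring in $\mathcal V$.

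*Proof.* Extend $1$ to an $E$-basis of the $E$-span of $\mathcal V$, and express a $C$-basis of $\mathcal V$ in it. Only finitely many coordinates occur. Divide the $E$-basis by a common denominator of these coordinates, and let $\Sigma$ collect the exponents of the new coordinates. The last assertion is immediate. ∎

For $g=\sum g_l\phi_l$ with $g_l\in\mathcal E$, the *spectrum* of $g$ is the set of exponents occurring in the $g_l$. It is empty only if $g=0$, and multiplication by $t^ke^{\mu t}$ translates it by $\mu$. The spectrum of a sum lies in the union of the spectra, with equality when these are pairwise disjoint.

The next two lemmata are versions of standard facts [12–14]. We prove them because we need the degree bound and do not assume smoothness.

**Lemma 2.** Let $\mathcal P,\mathcal Q\in\mathcal O_\ell$. There are $U,W\in F[D]$, with $W\neq0$ and $U\mathcal L=W\mathcal P$, such that $Z=U\mathcal M-W\mathcal Q$ has order at most $n+\ell$ and the left coefficients of $U,W,Z$ lie in $V_{n+\ell+2}$.

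*Proof.* Consider the $n+\ell+2$ operators $D^i\mathcal L$, $0\le i\le\ell$, and $D^j\mathcal P$, $0\le j\le n$. They lie in $\mathcal O_{n+\ell}$. Their left coefficients form vectors in $F^{n+\ell+1}$, whose entries are linear combinations of derivatives of order at most $n+\ell$ of elements of $V$.

By Cramer's rule there is a nontrivial relation
$$
\sum U_iD^i\mathcal L=\sum W_jD^j\mathcal P
$$
whose coefficients are zero or signed minors of size at most $n+\ell+1$. This defines $U$ and $W$. If $W=0$, then $U\mathcal L=0$ and the relation is trivial, so $W\neq0$. Finally, the operators $D^i\mathcal M$ and $D^j\mathcal Q$ also lie in $\mathcal O_{n+\ell}$, and they contribute one more factor to the coefficients of $Z$. ∎

**Lemma 3.** Under A1, the right ideal $\mathcal J=\mathcal LF[D]+\mathcal MF[D]$ contains $1$.

*Proof.* Put $\mathcal A=A+\theta\mathbf e_1^\top$. From $v_iD=Dv_i-v_i'$ we obtain, for $v\in F^n$,
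$$
\langle v\rangle D=\mathcal Lv_1+\langle\mathcal Av-v'\rangle.
$$
Thus $\{v:\langle v\rangle\in\mathcal J\}$ is an $F$-subspace that contains $B$ and is invariant under $v\mapsto\mathcal Av-v'$.

Write $B=\Psi g$. Since $\Psi'=\mathcal A\Psi$, the subspace contains $\Psi g^{(k)}$ for every $k$. By A1 and F2, the entries of $g$ are linearly independent over $C$. By the Wronskian criterion, the subspace is all of $F^n$. In particular, $1=\langle\mathbf e_n\rangle\in\mathcal J$. ∎

## Appendix B: A Differential Field for Continuous Signals

We use two facts about fields of characteristic zero [18, Chapter VIII, §5]. First, a derivation from a subfield into a field extends uniquely to that field once its values on a transcendence basis are prescribed. Second, an element annihilated by all the partial derivatives with respect to that basis is algebraic over the subfield.

**Lemma 4.** For every open interval $J\subset\mathcal I$ there are a differential field and a homomorphism satisfying F1 and F2, with the subinterval in F2 contained in $J$.

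*Proof.* Let $\mathscr A$ be the ring of continuous complex functions defined on dense open subsets of $J$, two functions being identified if they agree on a dense open set. Choose a maximal ideal $\mathfrak m$ and put $F_0=\mathscr A/\mathfrak m$.

For an open set $O\subset J$, let $1_O\in\mathscr A$ equal $1$ on $O$ and $0$ outside its closure. This element is idempotent, so its class is $0$ or $1$. Call $O$ *large* in the second case. Large sets are nonempty and are closed under finite intersections.

Given $g\in\mathscr A$, put $O=\{g\ne0\}$. Then $g=g1_O$ and $1_O=gh$, where $h=1/g$ on $O$ and $h=0$ outside its closure. Hence $g\notin\mathfrak m$ exactly when $O$ is large. Considering $1-1_O$, we see that $g\in\mathfrak m$ exactly when $g$ vanishes on a large set. It follows that the classes with a $C^1$ representative form a subfield $F_*$, and that $d/dt$ induces a well-defined derivation $\partial:F_*\to F_0$.

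The field $F_*$ is algebraically closed in $F_0$. Indeed, let the class of $g$ have minimal polynomial $p$ over $F_*$. On some large set $O$, the value $g(t)$ is a simple root of a polynomial with $C^1$ coefficients representing $p$. By the implicit function theorem, the continuous function $g$ is $C^1$ on $O$. Then $g1_O$ is a $C^1$ representative of its class.

Choose a transcendence basis $\{\xi_{\nu,0}\}$ of $F_0$ over $F_*$, and adjoin new indeterminates $\xi_{\nu,k}$, $k\ge1$. Put
$$
F_k=F_0(\xi_{\nu,j}:1\le j\le k),\qquad F=\bigcup_kF_k.
$$
Extend $\partial$ to $F$ by $\partial\xi_{\nu,k}=0$, and define
$$
g':=\partial g+\sum_{\nu,k}\xi_{\nu,k+1}\frac{\partial g}{\partial\xi_{\nu,k}}.
$$
The sum is finite for each $g$. This is a derivation that agrees with $\partial$ on $F_*$. The homomorphism given by restriction to $J$ and passage to $F_0$ therefore satisfies F1.

Suppose that $g\in F_k$ and $g'=0$. The derivation $\partial$ and all the partial derivatives map $F_k$ into itself, while the $\xi_{\nu,k+1}$ are algebraically independent over $F_k$. Hence $\partial g/\partial\xi_{\nu,k}=0$ for every $\nu$. If $k\ge1$, this gives $g\in F_{k-1}$. Descending to $k=0$, we find that $g$ is algebraic over $F_*$, so $g\in F_*$ and $\partial g=0$. Thus every constant of $F$ is represented by a function that is locally constant on a large set.

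Finally, let $\sum g_if_i=0$ in $F$, where the $f_i$ are continuous functions, the $g_i$ lie in $C$, and one $g_i$ equals $1$. On some large set this identity holds pointwise and all the $g_i$ are locally constant. Any component of that set is an interval on which the $f_i$ are linearly dependent over $\mathbb C$. This proves F2. ∎

**Remark 4.** Given a continuous function $v\neq0$, choose $J$ on which $v$ has no zeros. By F2, its image in the corresponding field is nonzero. By induction on the dimension of the common kernel, finitely many such homomorphisms are jointly injective on any given finite-dimensional space of continuous functions, as required in Section 3.
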